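# A Sharp Logarithmic Lower Bound for Two-Level Reductions of 2-Conductance on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-conductance between two probability measures on a graph is obtained by minimizing the $p$-energy of a potential that separates them. For $p=1$ a two-level potential, that is, a cut, is always optimal. For $p=2$, cuts give an upper bound, and we determine how accurate this bound can be on the most favorable graph. We prove that every connected weighted graph on $n$ vertices carries two probability measures for which the best two-level potential has at least $(\frac12-o(1))\ln n$ times the optimal energy. The constant $\frac12$ is sharp and is attained by the complete graph. For potentials with $k=o(\ln n)$ levels, the sharp factor is $(1+o(1))\frac{\ln n}{2(k-1)}$. For each fixed $1<p<\infty$, the corresponding two-level loss in $p$-conductance has order $(\ln n)^{1-1/p}$. The measures in these lower bounds are in general not uniform on their supports, and this is necessary.

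## 1 Introduction

Graph-based semi-supervised methods usually compute a real-valued potential and then report a partition. It is therefore natural to ask how much of the variational problem is visible to partitions alone.

We study this question for *$p$-conductance learning* (Anonymous; see also Robertson et al. (2025)). This method encodes two classes as probability measures $\mu,\nu$ and minimizes a $p$-energy under the constraint $\varphi^\top(\mu-\nu)=1$. At $p=2$ it is closely related to Poisson learning (Calder et al. (2020)). At $p=1$, Theorem 3.5 of Anonymous implies that the optimal value $\mathcal C_1$ is attained by a cut. At $p=2$, their Remark 3.6 gives the one-sided counterpart

$$\mathcal C_2(\mu,\nu)^2\;\le\;\min_{A:\,\mu(A)\ne\nu(A)}\frac{w(A,A^c)}{(\mu(A)-\nu(A))^2}.\tag{1}$$

On a path, the two sides of Equation (1) can differ by a factor $n-1$. In learning problems, however, the user chooses the graph and its weights. We therefore ask whether *some* choice makes Equation (1) tight up to a constant for all $\mu,\nu$. Counting does not rule this out: there are exponentially many cuts, and exponentially many directions suffice to approximate a Euclidean norm within a constant factor.

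The closest earlier work that we know concerns the standard Euclidean norm. The vector $(j^{-1/2})_{j\le n}$ is poorly correlated with every $0/1$ vector. This phenomenon underlies the logarithmic gaps between discrepancy and eigenvalues in Bollobás & Nikiforov (2004) and Bilu & Linial (2006), and in our setting it gives a logarithmic gap on the complete graph. Other work compares cuts with resistances between pairs of vertices (Christiano et al. (2011); Alev et al. (2018); Kalman & Krauthgamer (2021)). For such pairs the gap on the complete graph is below $2$. We are not aware of an earlier unbounded lower bound that holds for all weighted graphs.

Our approach rests on a tradeoff. If many vertices have comparable pairwise connectivities, then some pair has nearly twice the resistance that its minimum cut predicts. If instead the connectivities are spread out, there are more scales at which mass can be placed. We show that the second effect always compensates for the absence of the first.

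### 1.1 Our contributions.

**Lower bounds.** We show that Equation (1) has no constant-factor converse on any sequence of graphs of growing size.

- $p=2$: On every connected graph, any $s$ vertices support two measures for which Equation (1) loses a factor $(\frac12-o(1))\ln s$. The same measures give a lower bound for any number of levels; see Theorem 3.1.
- $1<p<\infty$: On every connected graph, two-level potentials lose a factor $\Omega_p((\ln n)^{1-1/p})$ in $\mathcal C_p$ for some pair of measures; see Theorem 3.4.

**Sharpness.** The complete graph matches the first bound including its leading constant, for any $o(\ln n)$ number of levels (Corollary 3.3). It matches the second up to a factor depending on $p$.

**Organization.** In Section 2 we define the gap. In Section 3 we state the main results. In Section 4 we describe the construction behind the sharp constant. In Section 5 we list open questions. Proofs appear in the appendices.

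## 2 Background and Problem Formulation

### 2.1 Preliminaries

Let $G=(V,E,w)$ be a connected graph with positive edge weights, $n\ge2$ vertices, and Laplacian $L$. We write

$$c(A)=w(A,A^c),\qquad \mathcal E_p(\varphi)=\sum_{\{x,y\}\in E}w_{xy}|\varphi(x)-\varphi(y)|^p,\qquad \mathcal E=\mathcal E_2.$$

A *demand* is a vector $b\in\mathbb R^V$ with zero sum, and $b(A)=\sum_{x\in A}b(x)$. Its resistance is

$$R(b)=b^\top L^\dagger b=\max_{\varphi\text{ nonconstant}}\frac{(b^\top\varphi)^2}{\mathcal E(\varphi)}.$$

We put $R(x,y)=R(\mathbf 1_x-\mathbf 1_y)$. The *connectivity* $\lambda(x,y)$ is the least value of $c(A)$ over sets separating $x$ from $y$. We use three classical facts.

**Kron reduction** (see Dörfler & Bullo (2013)). For $S\subseteq V$ with $|S|\ge2$, there is a connected weighted graph $G_S$ on $S$ whose energy is $\mathcal E_S(f)=\min\{\mathcal E(\varphi):\varphi|_S=f\}$. Demands supported on $S$ have the same resistance in $G_S$ as in $G$. We mark cuts and connectivities of $G_S$ with a subscript. Taking $\varphi=\mathbf 1_A$ gives $c_S(A\cap S)\le c(A)$, and hence $\lambda_S\le\lambda$.

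**Gomory–Hu trees** (Gomory & Hu (1961)). There is a tree on $V$ with a value on each edge, with two properties. Deleting a tree edge defines a cut whose capacity in $G$ equals the value of that edge. Also, $\lambda(x,y)$ is the least value on the tree path from $x$ to $y$.

**Random spanning trees** (see Lyons & Peres (2016)). A spanning tree drawn with probability proportional to the product of its weights contains the edge $e$ with probability $w_eR(e)$. In particular $\sum_e w_eR(e)=n-1$, which is Foster's identity.

### 2.2 The two-level gap

For distinct probability measures $\mu,\nu$ on $V$, the $p$-conductance is

$$\mathcal C_p(\mu,\nu)=\min\{\mathcal E_p(\varphi)^{1/p}:\varphi^\top(\mu-\nu)=1\}.$$

Let $\mathcal C_p^{(k)}(\mu,\nu)$ be the same minimum over potentials taking at most $k\ge 2$ values. Then

$$\mathcal C_p^{(2)}(\mu,\nu)=\min_{A:\,\mu(A)\ne\nu(A)}\frac{c(A)^{1/p}}{|\mu(A)-\nu(A)|}.$$

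We define

$$\Gamma_k(G)=\sup_{\mu\ne\nu}\frac{\mathcal C_2^{(k)}(\mu,\nu)^2}{\mathcal C_2(\mu,\nu)^2},\qquad \Gamma(G)=\Gamma_2(G).$$

Thus $\Gamma(G)$ is the best constant in a converse to Equation (1).

Every nonzero demand is a positive multiple of some $\mu-\nu$ with disjoint supports, and $\mathcal C_2(\mu,\nu)^{-2}=R(\mu-\nu)$. Therefore

$$\Gamma(G)=\max\{R(b): |b(A)|\le\sqrt{c(A)}\text{ for all }A\subseteq V\}.\tag{2}$$

We use two consequences repeatedly:

$$\Gamma(G_S)\le\Gamma(G),\qquad 1\le\lambda(x,y)R(x,y)\le\Gamma(G).\tag{3}$$

The first holds because a demand that is feasible in Equation (2) for $G_S$ is also feasible for $G$. In the second, the lower bound follows by testing $R(x,y)$ against the indicator of a minimum cut. The upper bound follows by taking $b=\sqrt{\lambda(x,y)}\,(\mathbf 1_x-\mathbf 1_y)$.

## 3 Theoretical limits of the two-level reduction

Our main result is the following.

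**Theorem 3.1 (Lower bound on every graph).** *There is an absolute constant $C$ with the following property. Let $G$ be a connected weighted graph, and let $S\subseteq V$ have $s\ge3$ vertices. Then there are probability measures $\mu,\nu$ with disjoint supports in $S$ such that, for every $k\ge2$,*

$$\mathcal C_2^{(k)}(\mu,\nu)^2\;\ge\;\frac{\ln s-C\sqrt{\ln s\,\ln\ln s}}{2(k-1)}\;\mathcal C_2(\mu,\nu)^2.$$

The next theorem shows that the leading constant cannot be increased.

**Theorem 3.2 (The complete graph).** *Let $K_n$ have unit weights, and put $g(t)=\sqrt{t(n-t)}$. Then*

$$\Gamma(K_n)=\frac1n\sum_{j=1}^n\big(g(j)-g(j-1)\big)^2\le\frac12\ln(n-1)+1.$$

*Moreover, if $\tau=\frac{\ln n}{k-1}\ge1$, then $\Gamma_k(K_n)\le\frac\tau2+O(\sqrt\tau)$.*

Theorems 3.1 and 3.2 are proved in Appendix A. Together they give the following.

**Corollary 3.3.** *Let $n\to\infty$ and $2\le k=o(\ln n)$. Then*

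$$\min_G\Gamma_k(G)=(1+o(1))\,\frac{\ln n}{2(k-1)},$$

*where the minimum, understood as an infimum, is over connected weighted graphs on $n$ vertices.*

For other exponents, a much simpler construction gives the correct order. Write $H_n=\sum_{j\le n}1/j$.

**Theorem 3.4 (General $p$).** *Let $1<p<\infty$. Every connected weighted graph on $n$ vertices satisfies*

$$\sup_{\mu\ne\nu}\frac{\mathcal C_p^{(2)}(\mu,\nu)}{\mathcal C_p(\mu,\nu)}\ge\frac{H_n^{1-1/p}}{2p}.$$

*On $K_n$ this supremum is at most $2H_n^{1-1/p}$.*

Theorem 3.4 is proved in Appendix A.

*Remark 3.5 (Geometric form).* Take $\varphi=L^\dagger b$ for an optimal $b$ in Equation (2). By Theorem 3.1, every connected graph has a potential whose cosine with every nontrivial cut, in the energy inner product, is at most $\sqrt{(2+o(1))/\ln n}$. The constant $2$ is optimal.

*Remark 3.6 (Scope).* These results concern objective values and make no claim about classification accuracy. They also use the full generality of Equation (1), which allows weighted labels. If $\mu,\nu$ are uniform on disjoint subsets of $K_n$, then by symmetry an optimal potential has at most three levels. Lemma A.1 then bounds the ratio $\mathcal C_p^{(2)}/\mathcal C_p$ by $2^{1-1/p}$.

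## 4 Constructing the measures

We build the demand in Theorem 3.1 from many small demands that share the capacity of the graph.

### 4.1 Packings

A *packing of length $\ell$* is a family of demands $b_1,\dots,b_m$ with *sizes* $z_1,\dots,z_m>0$ such that, for all $i$ and all $A\subseteq V$,

$$|b_i(A)|\le z_i,\qquad \sum_{i=1}^m|b_i(A)|\le c(A),\qquad R(b_i)\ge\ell z_i.$$

The packing *covers* an interval $[W,W']$ if $\max_i z_i\le W$ and $\sum_i z_i\ge W'$.

**Lemma 4.1 (Combining scales).** *Let $[W_r,W_r']\subset(0,\infty)$ be finitely many intervals with disjoint interiors. Suppose that the $r$-th interval is covered by a packing of length $\ell_r\ge0$. Then*

$$\Gamma(G)\ge\frac14\sum_r\ell_r\Big(\ln\frac{W_r'}{W_r}-4\Big).$$

The proof writes $\sqrt t$ as a mixture of the functions $\min(u,t)$, as in real interpolation (Bergh & Löfström (1976)).

### 4.2 Finding long pairs

The next lemma is the tradeoff described in the introduction.

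**Lemma 4.2 (Length versus spread).** *Consider a connected weighted graph on $N\ge2$ vertices whose pairwise connectivities lie within a factor $\Lambda$ of one another. Let $\ell=\max_{x\ne y}\lambda(x,y)R(x,y)$.*

1. *If $\ell\le4/3$, then $N-1\le8\Lambda$.*
2. *If $\ell\le2-\varepsilon$ with $\varepsilon>0$, then $N-1\le16\Lambda^2/\varepsilon^2$.*

We apply Lemma 4.2 to many small Kron reductions of $G$. To use their pairs simultaneously, we need their energies to sum to little more than $\mathcal E$. The following lemma provides this. It is a version for projections of the column selection theorems of Bourgain & Tzafriri (1987) and Youssef (2014). Our proof uses the barrier method of Batson et al. (2012) and Spielman & Srivastava (2012).

**Lemma 4.3 (Almost orthogonal selection).** *Let $\Pi$ be a finitely supported random orthogonal projection of rank at most $d$, with $\mathbb E\Pi\preceq\theta I$. Let $0<\varepsilon\le1$ and $m=\lfloor\varepsilon^2/(144\theta d)\rfloor$. Then there are $\Pi_1,\dots,\Pi_m$ in the support of $\Pi$ with $\sum_i\Pi_i\preceq(1+2\varepsilon)I$.*

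### 4.3 Packings at a prescribed scale

Let $\lambda_1\le\dots\le\lambda_{n-1}$ be the values of a Gomory–Hu tree of $G$, and put

$$\kappa=\ln n,\qquad\Delta=\sqrt{\kappa\ln\kappa}.$$

**Proposition 4.4.** *Let $n$ exceed a sufficiently large absolute constant, and assume $\Gamma(G)\le\kappa$. Suppose that $e^{12\Delta}\le i\le j\le n-1$ and $r\in\mathbb Z$ satisfy*

$$e^{r\Delta}\le i\lambda_i\le j\lambda_j<e^{(r+1)\Delta},\qquad \eta:=\ln\frac{j+1}{i}\ge e^{-\Delta}.$$

*Then $[e^{(r-8)\Delta},e^{(r-7)\Delta}]$ is covered by a packing of length at least*

$$\max\Big\{\frac12,\ \frac{2\eta-C'\ln\kappa}{\Delta}\Big\},$$

*where $C'$ is an absolute constant.*

Lemmas 4.1 to 4.3 and Proposition 4.4 are proved in Appendix B. By Lemma 4.1, each such range of indices contributes about $\eta/2$ to $\Gamma(G)$. The values of $\eta$ telescope to about $\ln n$, which is the source of the constant $\frac12$.

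## 5 Future directions

We highlight two questions that remain open.

1. Is $\Gamma(G)\ge\Gamma(K_n)$ for every connected weighted graph on $n$ vertices? We prove this only up to an additive error $O(\sqrt{\ln n\ln\ln n})$.
2. What is the sharp constant in Theorem 3.4 when $p\ne2$? Our argument for $p=2$ depends on Kron reduction and orthogonality.

## References

Vedat Levi Alev, Nima Anari, Lap Chi Lau, and Shayan Oveis Gharan. Graph clustering using effective resistance. In *ITCS*, 2018.

Anonymous. Graph-based semi-supervised learning via $p$-conductances. Manuscript under review.

Joshua Batson, Daniel A. Spielman, and Nikhil Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.

András A. Benczúr and David R. Karger. Randomized approximation schemes for cuts and flows in capacitated graphs. *SIAM Journal on Computing*, 44, 2015.

Jöran Bergh and Jörgen Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

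Yonatan Bilu and Nathan Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26, 2006.

Béla Bollobás and Vladimir Nikiforov. Hermitian matrices and graphs: singular values and discrepancy. *Discrete Mathematics*, 285, 2004.

Jean Bourgain and Lior Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 57, 1987.

Jeff Calder, Brendan Cook, Matthew Thorpe, and Dejan Slepčev. Poisson learning: Graph based semi-supervised learning at very low label rates. In *ICML*, 2020.

Paul Christiano, Jonathan A. Kelner, Aleksander Mądry, Daniel A. Spielman, and Shang-Hua Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *STOC*, 2011.

Florian Dörfler and Francesco Bullo. Kron reduction of graphs with applications to electrical networks. *IEEE Transactions on Circuits and Systems I*, 60, 2013.

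Ralph E. Gomory and T. C. Hu. Multi-terminal network flows. *Journal of the Society for Industrial and Applied Mathematics*, 9, 1961.

Lior Kalman and Robert Krauthgamer. Flow metrics on graphs. arXiv:2112.06916, 2021.

Russell Lyons and Yuval Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

Sawyer Jack Robertson, Chester Holtz, Zhengchao Wan, Gal Mishne, and Alexander Cloninger. Robust graph-based semi-supervised learning via $p$-conductances. arXiv:2502.08873, 2025.

Daniel A. Spielman and Nikhil Srivastava. An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics*, 190, 2012.

Pierre Youssef. A note on column subset selection. *International Mathematics Research Notices*, 2014.

## A Proofs from Section 3

We first compare $k$ levels with two levels.

**Lemma A.1.** *For $1<p<\infty$ and $k\ge2$, we have $\mathcal C_p^{(2)}\le(k-1)^{1-1/p}\,\mathcal C_p^{(k)}$.*

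*Proof.* Write a feasible $k$-level potential as $\varphi=\alpha_0\mathbf 1+\sum_{j=1}^{k-1}\alpha_j\mathbf 1_{A_j}$, with nested sets $A_j$ and $\alpha_j\ge0$ for $j\ge1$. Along any edge the increments of the summands have the same sign, so $\mathcal E_p(\varphi)\ge\sum_{j\ge1}\alpha_j^pc(A_j)$. By Hölder's inequality,

$$\mathcal C_p^{(2)}=\mathcal C_p^{(2)}\sum_{j\ge1}\alpha_j(\mu-\nu)(A_j)\le\sum_{j\ge1}\alpha_jc(A_j)^{1/p}\le(k-1)^{1-1/p}\mathcal E_p(\varphi)^{1/p}.\qquad\square$$

*Proof of Theorem 3.1.* A demand that is feasible in Equation (2) for $G_S$ is feasible for $G$ and has the same resistance. By this and Lemma A.1, it suffices to prove $\Gamma(G)\ge\kappa/2-O(\Delta)$ for every connected graph on $n$ vertices. We may assume that $n$ is large and that $\Gamma(G)\le\kappa$.

*There are few scales.* Suppose that $m$ edges $\{x_a,y_a\}$ of the Gomory–Hu tree have values $v_a$ with $v_{a+1}\ge4v_a$. With independent uniform signs, set

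$$b=\sum_a\pm\tfrac12\sqrt{v_a}\,(\mathbf 1_{x_a}-\mathbf 1_{y_a}).$$

A set $A$ can separate $x_a$ from $y_a$ only if $v_a\le c(A)$. Summing a geometric series gives $|b(A)|\le\sqrt{c(A)}$. Equation (3) gives $\mathbb ER(b)\ge m/4$, so $m\le4\kappa$.

It follows that $\lfloor\log_4\lambda_j\rfloor$ takes at most $8\kappa$ values. Both coordinates of the pair $(\lfloor\log_4j\rfloor,\lfloor\log_4\lambda_j\rfloor)$ are nondecreasing in $j$, so the pair takes $O(\kappa)$ values. The same is therefore true of

$$r(j)=\lfloor\ln(j\lambda_j)/\Delta\rfloor.$$

*Summing over scales.* Partition the indices $\lceil e^{12\Delta}\rceil,\dots,n-1$ according to the value of $r(\cdot)$. Each block is an interval $\{i,\dots,j\}$, to which we assign $\eta_r=\ln((j+1)/i)$. These numbers telescope, and their sum is at least $\kappa-12\Delta-1$.

Discard the blocks with $\eta_r<e^{-\Delta}$. This lowers the sum by $O(\kappa e^{-\Delta})=o(1)$. Let $B$ be the number of remaining blocks. Proposition 4.4 applies to each of them, and the covered intervals have disjoint interiors. Lemma 4.1 gives

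$$\Gamma(G)\ge\frac{\Delta-4}{4}\sum_r\max\Big\{\frac12,\frac{2\eta_r-C'\ln\kappa}{\Delta}\Big\}.$$

The first entry of the maximum, together with $\Gamma(G)\le\kappa$, shows that $B=O(\kappa/\Delta)$. The second entry then gives

$$\Gamma(G)\ge\Big(1-\frac4\Delta\Big)\Big(\frac\kappa2-O(\Delta)-O\Big(\frac{\kappa\ln\kappa}{\Delta}\Big)\Big)=\frac\kappa2-O(\Delta).\qquad\square$$

*Proof of Theorem 3.2.* We use an elementary majorization fact. Let $x_1\ge\dots\ge x_m$ have partial sums bounded by those of $y_1,\dots,y_m$, and suppose that either $x_m\ge0$ or the totals agree. Summation by parts gives $\sum x_j^2\le\sum x_jy_j$, and hence $\sum x_j^2\le\sum y_j^2$.

*Two levels.* On $K_n$ we have $R(b)=\|b\|_2^2/n$ and $c(A)=g(|A|)^2$. Since $g$ is concave and symmetric about $n/2$, the demand with entries $g(j)-g(j-1)$ is feasible in Equation (2). By the majorization fact it is optimal. Since $g'(t)^2=\frac{n^2}{4t(n-t)}-1$,

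$$n\,\Gamma(K_n)\le2(n-1)+\int_1^{n-1}g'(t)^2\,dt=\frac n2\ln(n-1)+n.$$

*More levels.* Fix a demand $b\ne0$. Put $Q=\lceil e^{1+\sqrt\tau}\rceil$ and $J=\lceil\ln n/\ln Q\rceil$. List the positive entries of $b$ as $x_1\ge\dots\ge x_P$, with partial sums $S_m$. Divide their ranks into the $J$ windows $[1,Q],(Q,Q^2],\dots,(Q^{J-1},Q^J]$.

For a nonempty window with endpoints $a$ and $aQ$, let $F$ be the maximum of $S_m^2/m$ over $a\le m\le\min(aQ,P)$. Let $U$ be the vertex set of the first $m$ entries, for a maximizing $m$.

Replace $x_1,\dots,x_a$ by their average. The new sequence is nonincreasing, and up to rank $\min(aQ,P)$ its $t$-th partial sum is at most $f(t)=\sqrt F\min(t/\sqrt a,\sqrt t)$. By majorization, the squares of the entries in the window sum to at most

$$\int_0^{aQ}f'(t)^2\,dt=F\big(1+\tfrac14\ln Q\big).$$

Do the same for $-b$, and number the $2J$ windows consecutively. Set $F=0$ for empty windows and omit their sets. Let $h=\lceil2J/(k-1)\rceil+1$. Each residue class modulo $h$ contains at most $k-1$ windows, and some class satisfies

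$$\sum F\ge\frac{\|b\|_2^2}{h(1+\frac14\ln Q)}.$$

The sets $U$ of this class form two chains, which are disjoint from each other. Consecutive sizes within a chain differ by a factor of at least $Q$. The Gram matrix of the vectors $\mathbf 1_U/\sqrt{|U|}$ therefore has norm $1+O(Q^{-1/2})$.

Let $\varphi$ be the Euclidean projection of $b$ onto the span of these vectors. It takes at most $k$ values, and

$$b^\top\varphi=\|\varphi\|_2^2\ge\frac{\sum F}{1+O(Q^{-1/2})}.$$

Since $\mathcal E(\varphi)\le n\|\varphi\|_2^2$ and $h\le2\tau/\ln Q+4$, we conclude that

$$\Gamma_k(K_n)\le\big(1+O(Q^{-1/2})\big)\Big(1+\frac{\ln Q}4\Big)\Big(\frac{2\tau}{\ln Q}+4\Big)=\frac\tau2+O(\sqrt\tau).\qquad\square$$

*Proof of Theorem 3.4.* Let $1/p+1/q=1$. Order the vertices $x_1,\dots,x_n$ so that their weighted degrees satisfy $d_1\le\dots\le d_n$. Put $Z_i=d_1+\dots+d_i\le id_i$. With independent uniform signs $\sigma_i$, define

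$$b=\sum_i\sigma_iZ_i^{-1/q}L\mathbf 1_{x_i},\qquad\varphi(x_i)=\sigma_iZ_i^{-1/p}.$$

Given $A$, let $y_i\le d_i$ be the weight of the cut edges at $x_i$. Then $\sum_iy_i=2c(A)$ and $y_1+\dots+y_i\le Z_i$, so

$$|b(A)|\le\sum_iy_iZ_i^{-1/q}\le\int_0^{2c(A)}t^{-1/q}\,dt=p\,(2c(A))^{1/p}.$$

Let $T=\sum_id_i/Z_i\ge H_n$. We have $\mathbb E\,b^\top\varphi=T$, and $\mathcal E_p(\varphi)\le2^{p-1}T$ for all signs. Choose signs with $b^\top\varphi\ge T$. For the measures determined by $b$,

$$\frac{\mathcal C_p^{(2)}}{\mathcal C_p}\ge\frac{T}{p\,2^{1/p}(2^{p-1}T)^{1/p}}=\frac{T^{1/q}}{2p}.$$

On $K_n$, suppose that $|b(A)|\le c(A)^{1/p}\le(n|A|)^{1/p}$ for all $A$. Among the entries of either sign, the $j$-th largest magnitude is at most $n^{1/p}j^{-1/q}$. Hence $\|b\|_q\le n^{1/p}(2H_n)^{1/q}$. For mean-zero $\varphi$, Jensen's inequality gives $\mathcal E_p(\varphi)\ge\frac n2\|\varphi\|_p^p$. Hölder's inequality now yields $b^\top\varphi\le2H_n^{1/q}\mathcal E_p(\varphi)^{1/p}$. $\square$

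## B Proofs from Section 4

*Proof of Lemma 4.1.* Define

$$\beta_r(t)=\int_{W_r}^{W_r'}\min(u,t)\,\frac{du}{4u^{3/2}}.$$

The same integral over $(0,\infty)$ equals $\sqrt t$, so $\sum_r\beta_r(t)\le\sqrt t$.

Fix one interval and drop the index $r$. The function $\beta$ is nondecreasing and concave, with

$$\beta'(t)=\tfrac12\big(\max(t,W)^{-1/2}-W'^{-1/2}\big)_+.$$

Put $Z_i=z_1+\dots+z_i$ and $a_i=\beta'(Z_i)$. For any $A$, the partial sums $Y_i=\sum_{j\le i}|b_j(A)|$ satisfy $Y_i\le Z_i$. Concavity gives

$$\sum_ia_i|b_i(A)|\le\sum_i\big(\beta(Y_i)-\beta(Y_{i-1})\big)\le\beta(c(A)).$$

For $t\in[Z_{i-1},Z_i]$ we have $Z_i\le t+W$. Since $Z_m\ge W'$,

$$\sum_ia_i^2z_i\ge\int_0^{Z_m}\beta'(t+W)^2\,dt\ge\frac14\int_W^{W'}\big(t^{-1/2}-W'^{-1/2}\big)^2dt\ge\frac14\Big(\ln\frac{W'}W-4\Big).$$

Now let $b$ be the sum of the demands $\pm a_ib_i$ over all the packings, with independent uniform signs. Every outcome is feasible in Equation (2). Moreover $\mathbb ER(b)$ is the sum of the terms $a_i^2R(b_i)$, each of which is at least $\ell_ra_i^2z_i$. $\square$

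*Proof of Lemma 4.2.* Rescale the weights so that all connectivities lie in $[1/\Lambda,1]$. This does not change $\ell$. Embed each vertex $x$ as $(L^\dagger)^{1/2}\mathbf 1_x$, so that squared distances are resistances. For a nonempty vertex set $Y$, let $\rho(Y)$ be the largest variance of a probability measure on its image. Then $\rho$ vanishes on singletons, and

$$\rho(V)\le\tfrac12\max_{x,y}R(x,y)\le\ell\Lambda/2.\tag{4}$$

Suppose $|Y|\ge2$. Choose a cut of least capacity among those that split $Y$. Write its capacity as $1/h$, so that $h\ge1$, and let $Y_1,Y_2$ be the two parts of $Y$. Put $\rho=\rho(Y)$, $\rho_a=\rho(Y_a)$ and $\sigma=\rho_1+\rho_2$. We may assume $\rho_1\ge\rho_2$. Let $\pi_a$ be a measure attaining $\rho_a$.

The squared distance between the means of $\pi_1$ and $\pi_2$ is $R(\pi_1-\pi_2)$. Testing against the cut shows that this is at least $h$. On the other hand, every pair in $Y$ has connectivity at least $1/h$, and hence resistance at most $\ell h$. Averaging $R(x,y)$ over $\pi_1\otimes\pi_2$ gives

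$$h+\sigma\le R(\pi_1-\pi_2)+\rho_1+\rho_2\le\ell h.\tag{5}$$

The variance of the mixture $(1-t)\pi_1+t\pi_2$ gives

$$\rho\ge(1-t)\rho_1+t\rho_2+t(1-t)h,\qquad0\le t\le1.\tag{6}$$

In particular $\rho\ge\sigma/2+h/4$.

*Part 1.* If $\ell\le4/3$, then $\sigma\le h/3$ by Equation (5). Hence $\rho\ge\rho_1+\rho_2+1/12$. By induction $\rho(V)\ge(N-1)/12$, and Equation (4) gives $N-1\le8\Lambda$.

*Part 2.* If $\ell\le2-\varepsilon$, then $\gamma:=h-\sigma\ge\varepsilon h\ge\varepsilon$. Put

$$v=\rho_2+\gamma/2=(h-\rho_1+\rho_2)/2.$$

Taking $t=v/h$ in Equation (6) gives $\rho-\rho_1\ge v^2/h$. Also $\rho+\rho_1\ge\sigma+h/4$. Multiplying these inequalities,

$$\rho^2-\rho_1^2\ge\frac\sigma h\,v^2+\frac{v^2}4.$$

Since $\rho_2\le\sigma/2$, we have $\rho_2/v\le\sigma/(\sigma+\gamma)=\sigma/h\le1$. The first term on the right is therefore at least $\rho_2^2$, and so

$$\rho^2\ge\rho_1^2+\rho_2^2+\varepsilon^2/16.$$

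By induction $\rho(V)^2\ge\varepsilon^2(N-1)/16$. Equation (4) gives $\rho(V)\le\Lambda$, which completes the proof. $\square$

*Proof of Lemma 4.3.* Let $\Sigma=\mathbb E\Pi$, so that $\operatorname{tr}\Sigma\le d$, and let $\delta=12\theta/\varepsilon$. For $0\preceq P\prec uI$, define

$$\Phi(P,u)=\operatorname{tr}\big(\Sigma\,[(uI-P)^{-1}-u^{-1}I]\big).$$

Start from $P=0$ and $u=1+\varepsilon$, where $\Phi=0$. We show that whenever $\Phi\le\varepsilon/12$, we can add a projection to $P$ and add $\delta$ to $u$, keeping $P\prec uI$ and increasing $\Phi$ by at most $\delta d$. Since $m\delta d\le\varepsilon/12$, this can be done $m$ times, and the final $u$ is at most $1+2\varepsilon$.

Put $u'=u+\delta$ and $N=(u'I-P)^{-1}$. For $a\ge0$, the function $(u-a)^{-1}-u^{-1}$ is convex and nonincreasing in $u>a$. Hence $\Phi(P,u')\le\Phi(P,u)$, and

$$\Phi(P,u)-\Phi(P,u')\ge\delta\operatorname{tr}\big(\Sigma[N^2-u'^{-2}I]\big)\ge\delta\operatorname{tr}(\Sigma N^2)-\delta d.\tag{7}$$

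We also have $\mathbb E\operatorname{tr}(\Sigma N\Pi N)=\operatorname{tr}(\Sigma N\Sigma N)\le\theta\operatorname{tr}(\Sigma N^2)$. By Markov's inequality, some $\Pi$ in the support satisfies both

$$\operatorname{tr}\big(\Pi[N-u'^{-1}I]\big)\le3\Phi(P,u')\le\frac\varepsilon4,\qquad\operatorname{tr}(\Sigma N\Pi N)\le3\theta\operatorname{tr}(\Sigma N^2).$$

The first inequality gives $\|\Pi N\Pi\|\le\frac1{1+\varepsilon}+\frac\varepsilon4\le1-\frac\varepsilon4$. Thus $P+\Pi\prec u'I$, and the Woodbury identity gives

$$(u'I-P-\Pi)^{-1}=N+N\Pi(I-\Pi N\Pi)^{-1}\Pi N\preceq N+\frac4\varepsilon N\Pi N.$$

Therefore $\Phi(P+\Pi,u')\le\Phi(P,u')+\delta\operatorname{tr}(\Sigma N^2)$. By Equation (7), this is at most $\Phi(P,u)+\delta d$. $\square$

*Proof of Proposition 4.4.* Throughout we use that $e^{\Delta}$ exceeds any fixed power of $\kappa$ when $n$ is large. The hypotheses give

$$\frac ji\le e^\Delta,\qquad\eta\le\Delta+1,\qquad\frac{\lambda_j}{\lambda_i}\le\min\{e^\Delta,2e^{\Delta-\eta}\},\qquad\lambda_j\le e^{(r-11)\Delta}.\tag{8}$$

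Let $\mathcal P_a$ be the partition of $V$ into $a+1$ parts obtained by deleting the first $a$ edges of the Gomory–Hu tree, in order of value. Vertices in the same part of $\mathcal P_{i-1}$ have connectivity at least $\lambda_i$. Vertices in different parts of $\mathcal P_j$ have connectivity at most $\lambda_j$.

**Step 1: a packing of length $1/2$.** Every edge of $G$ between different parts of $\mathcal P_j$ crosses one of the first $j$ tree cuts. Hence $\sum_{U\in\mathcal P_j}c(U)\le2j\lambda_j$.

At least $j+1-i\ge ie^{-\Delta}\ge je^{-2\Delta}$ parts of $\mathcal P_j$ are proper subsets of parts of $\mathcal P_{i-1}$, and each of these has $c(U)\ge\lambda_i$. By Markov's inequality, at least $(j+1-i)/2$ of them also have $c(U)\le4e^{2\Delta}\lambda_j$. For these parts put

$$b_U=\tfrac12L\mathbf 1_U,\qquad z_U=\tfrac12c(U).$$

The quantity $|b_U(A)|$ is at most half the weight of the edges cut by both $U$ and $A$. Each edge is cut by at most two of the sets $U$. Also $R(b_U)=c(U)/4=z_U/2$. We therefore have a packing of length $1/2$.

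Its sizes are at most $2e^{2\Delta}\lambda_j\le e^{(r-8)\Delta}$, and they sum to at least $e^{-\Delta}i\lambda_i/4\ge e^{(r-7)\Delta}$. This proves the proposition when $\eta\le\Delta/4$. From now on we assume $\eta>\Delta/4$ and construct a packing that attains the second entry of the maximum.

**Step 2: a random forest.** Let $S$ contain one vertex from each part of $\mathcal P_j$, and put $M=|S|=j+1$. Suppose $x,y\in S$ lie in the same part of $\mathcal P_{i-1}$. Then Equation (3) gives $R(x,y)\le\kappa/\lambda_i$, and so $\lambda_S(x,y)\ge\lambda_i/\kappa$. Thus the equivalence relation on $S$ defined by $\lambda_S(x,y)\ge\lambda_i/\kappa$ has at most $i$ classes. Since $\Gamma(G_S)\le\kappa$, distinct equivalent vertices satisfy

$$1/\lambda_j\le R(x,y)\le\kappa^2/\lambda_i.\tag{9}$$

Call an edge of $G_S$ *weak* if its endpoints are inequivalent, and write $w^S$ for the weights of $G_S$. A Gomory–Hu tree of $G_S$ has at most $i-1$ edges of value below $\lambda_i/\kappa$. Each weak edge $e$ crosses the cut of one such tree edge whose value is exactly $\lambda_S(e)$. Charging $e$ to that cut, as in the counting arguments of Benczúr & Karger (2015), gives

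$$\sum_{e\text{ weak}}w^S_eR(e)\le\kappa\sum_{e\text{ weak}}\frac{w^S_e}{\lambda_S(e)}\le\kappa(i-1).$$

Draw a weighted random spanning tree of $G_S$ and delete its weak edges. The resulting forest has at most $\kappa i$ components in expectation.

**Step 3: small groups.** Put

$$D=\Big\lfloor\frac{M}{4\kappa i}\Big\rfloor,\qquad\Lambda=\frac{\kappa^2\lambda_j}{\lambda_i}.$$

By Equation (8) and the assumption $\eta>\Delta/4$,

$$\frac{e^\eta}{8\kappa}\le D\le e^\Delta,\qquad\Lambda\le\kappa^2\min\{e^\Delta,2e^{\Delta-\eta}\}.\tag{10}$$

From any rooted tree with at least $D$ edges, we can remove a subtree with between $D$ and $2D-1$ edges so that the remaining edges form a tree. To do so, take a deepest vertex with at least $D$ edges below it, and collect its branches until they contain at least $D$ edges. Each branch has at most $D$ edges.

Repeat this in every component of the forest, and call the vertex sets of the removed subtrees *groups*. At most $D-1$ edges remain in each component. The expected number of groups is therefore at least

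$$\frac{M-D\kappa i}{2D}\ge\frac M{4D}.$$

Let $X$ be a group, with subtree $T_X$. Its vertices are equivalent, so Equation (9) applies to them. By Equation (3) and $\lambda_X\le\lambda$, the connectivities of $G_X$ lie in $[\lambda_i/\kappa^2,\lambda_j]$. By Foster's identity, the total edge weight of $G_X$ is at most $2D\lambda_j$. Cauchy–Schwarz along paths of $T_X$ then gives, for every $\varphi\in\mathbb R^V$,

$$\mathcal E_X(\varphi|_X)\le4D^2\lambda_j\sum_{\{x,y\}\in T_X}(\varphi(x)-\varphi(y))^2.$$

The subtrees are edge-disjoint, and an edge $e$ lies in the forest with probability at most $w^S_e\kappa^2/\lambda_i$. Hence

$$\mathbb E\sum_X\mathcal E_X(\varphi|_X)\le4D^2\Lambda\,\mathcal E_S(\varphi|_S)\le4D^2\Lambda\,\mathcal E(\varphi).$$

Now choose a single set $X$ with probability proportional to its expected number of occurrences as a group. Then

$$\mathbb E\,\mathcal E_X(\varphi|_X)\le\theta\,\mathcal E(\varphi),\qquad\theta=16D^3\Lambda/M.$$

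**Step 4: selection.** Give the space of potentials modulo constants the inner product defined by $\mathcal E$. Then $\mathcal E_X(\varphi|_X)$ is the squared norm of the orthogonal projection of $\varphi$ onto the functions that are harmonic outside $X$. This projection has rank $|X|-1\le2D$.

Apply Lemma 4.3 with $\varepsilon=1/\Delta$. By Equation (10) and $M\ge e^{12\Delta}$, we obtain $m\ge Me^{-6\Delta}$ groups $X_1,\dots,X_m$ whose energies sum to at most $(1+2\varepsilon)\mathcal E$. Evaluating at indicators gives

$$\sum_{a=1}^mc_{X_a}(A\cap X_a)\le(1+2\varepsilon)\,c(A)\qquad\text{for all }A\subseteq V.\tag{11}$$

In each $X_a$, choose a pair $x_a,y_a$ maximizing $\lambda_{X_a}(x,y)R(x,y)$, and call the maximum $\ell_a$. Put

$$z_a=\frac{\lambda_{X_a}(x_a,y_a)}{1+2\varepsilon},\qquad b_a=z_a(\mathbf 1_{x_a}-\mathbf 1_{y_a}).$$

By Equation (11), these demands form a packing of length $\min_a\ell_a/(1+2\varepsilon)$. Their sizes are at most $\lambda_j\le e^{(r-8)\Delta}$. They sum to at least

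$$Me^{-6\Delta}\frac{\lambda_i}{3\kappa^2}\ge e^{(r-7)\Delta}.$$

The packing therefore covers the required interval.

**Step 5: the length.** Apply Lemma 4.2 to $G_{X_a}$, which has at least $D+1$ vertices, and use Equation (10). Since $\ell_a\ge1$ by Equation (3), there are three cases.

- If $1\le\ell_a\le4/3$, then $D\le8\Lambda$. Hence $2\eta\le\Delta+O(\ln\kappa)$.
- If $4/3<\ell_a\le2-\varepsilon$, then $D\le16\Lambda^2\Delta^2$. Hence $2\eta\le\frac43\Delta+O(\ln\kappa)$.
- If $\ell_a>2-\varepsilon$, then $2\eta\le2\Delta+2\le\ell_a\Delta+3$.

In every case $\ell_a\ge(2\eta-O(\ln\kappa))/\Delta$. Since $\eta\le\Delta+1$, dividing by $1+2\varepsilon$ lowers this bound by only $O(1/\Delta)$. Taking the longer of this packing and the one from Step 1 proves the proposition. $\square$
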